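# A Global Convergence Theorem for Dynamic Energy Networks with Non-Branching Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy function of a Hopfield network controls every trajectory, whatever its initial state. Dynamic energy networks, such as the Exponential Dynamic Energy Network (EDEN), let a slow population reshape the energy so that memories are recalled in sequence. The energy can then rise, and this global control is lost. We recover it for a large class of networks. To a softmax network with binary memories and arbitrary slow weights we attach a transition graph, defined by linear inequalities in the weights. Suppose that no memory has two successors, and that the gain and the timescale ratio exceed a fixed power of the network's inverse margin. We prove that each sink of the graph then carries a stable equilibrium, that each cycle carries a stable limit cycle, and that these orbits attract almost every initial state. The proof pairs the energy with phase-space volume, which expands whenever memories are mixed. For EDEN with random memories, coefficient ratio in $[2/3,1)$, and large gain and timescale ratio, we find the sharp exponential load at which convergence to a single limit cycle breaks down. In Gray-code order, with gain and timescale ratio polynomial in the number $N$ of feature neurons, such a cycle can pass through all $2^N$ patterns.

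## 1 Introduction

A memory system seldom chooses the state from which it starts. It must recover from poor cues, from interruptions and from unstructured activity. The energy paradigm addresses this for static memories: with symmetric synapses, a Lyapunov function drives every trajectory toward equilibrium [1, 2]. Higher-order and exponential interactions later raised the capacity without giving up that guarantee [3–5].

Sequences have been harder. Delayed asymmetric synapses can move a network from one memory to the next [6, 7], and so can slow modulation of the interactions [8, 9]. Karuvally, Lertsaroj, Sejnowski and Siegelmann [10] combined slow modulation with a softmax hidden layer. Their model, EDEN, has an energy for each frozen state of the slow population. They proposed that its long-term behavior can be pieced together from these energies, and estimated escape times and capacity from a single transition that starts at a stored pattern.

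This leaves open the property that made the static theory useful. Nothing in such an analysis prevents the network from also having mixed states, unintended cycles or chaos, and these could occupy most of its state space. Local stability does not address the question, and a Lyapunov function cannot decrease around a limit cycle.

We answer it by following two quantities together. Energy dissipation keeps the fast population near critical points for most of the time. Phase-space volume keeps it away from the wrong ones, because volume expands when memories are mixed and cannot expand forever in a bounded region. Our results are as follows.

1. For arbitrary binary memories and slow weights, almost every trajectory has a time-averaged squared distance from the memories that is bounded by the inverse gain and the inverse timescale ratio, up to explicit factors (Theorem 1).
2. If the transition graph does not branch, and the gain and timescale ratio are large relative to the margin, then the attractors are exactly its sinks and cycles. At fixed margin, a random state locks onto the graph in a time independent of the size of the network (Theorem 2).
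3. For EDEN in this regime we obtain a global phase boundary under a condition on Hamming distances, and an escape time for orthogonal memories without a Markov approximation. For random memories and coefficient ratio in $[2/3,1)$ we obtain a sharp load threshold (Corollaries 3–5).

Other recent theories describe retrieval near the stored sequence. Dense sequence networks in discrete time are analyzed in [11, 12], and a three-timescale oscillator network in [13]. Betteti and coauthors [14, 15] derive reduced dynamics and escape conditions for a slow–fast network with orthogonal memories and elementwise activations. Graphs of out-degree at most one already appear in [15], which lists softmax activations and a quantitative range of timescales as open directions. We know of no earlier almost-global convergence theorem for dynamic energy networks.

Two ingredients of our proof have precedents elsewhere. Projective return maps give unique cycles in the discontinuous networks of Glass and Pasternack [16], and almost globally attracting Shapley polygons in best-response dynamics for certain games [17, 18]. We use Birkhoff's contraction principle [19] in the same spirit. Volume arguments appear in Rantzer's dual Lyapunov theorem [20], in Ruelle's work on entropy production [21], and in the instability of mixed equilibria under no-regret learning [22]. Our task is to combine these ideas with the energy for a smooth flow, uniformly in the dimension and over exponentially many competing memories.

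## 2 Results

### 2.1 Dynamic Energy Networks and Their Transition Graphs

Write $\langle y,y'\rangle=\frac1N\sum_i y_iy'_i$, with norm $\|\cdot\|$. The memories are $\xi^1,\dots,\xi^P\in\{\pm1\}^N$, with $P\ge2$. The state $x=(v,s)$ consists of a fast and a slow population, with timescales $\mathcal T_f$ and $\mathcal T_d$. We measure time in units of $\mathcal T_d$ and put $\epsilon=\mathcal T_f/\mathcal T_d$. With gain $\alpha>0$ and $\beta=\alpha N$, the network is

$$
\epsilon\dot v=\bar\xi-v,\qquad \dot s=v-s,\qquad \bar\xi=\sum_\mu p_\mu\xi^\mu,\qquad p_\mu=\frac{e^{\beta h_\mu}}{\sum_\nu e^{\beta h_\nu}},\tag{1}
$$

$$
h_\mu(v,s)=\langle\xi^\mu,v\rangle+\ell_\mu(s),\qquad \ell_\mu(s)=\langle\zeta^\mu,s\rangle+b_\mu .
$$

The slow weights $\zeta^\mu\in\mathbb R^N$ and biases $b_\mu$ are arbitrary. EDEN, with coefficients $\alpha_s,\alpha_c$ and ratio $r=\alpha_s/\alpha_c$, is the case $\alpha=\alpha_s$, $\zeta^\mu=\xi^{\mu-1}/r$, $b_\mu=0$, with indices modulo $P$.

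The *winner* is the hidden neuron with the largest field $h_\mu$. We write $|x|=\max(\|v\|,\|s\|)$. The balls $\mathcal B_R=\{|x|\le R\}$ are forward invariant for $R\ge1$.

When the fast population sits at memory $\mu$, the lead of neuron $\nu$ over neuron $\mu$ is

$$
\phi_{\mu\nu}(s)=-\tfrac12\|\xi^\nu-\xi^\mu\|^2+\ell_\nu(s)-\ell_\mu(s).
$$

Put $\Delta_{\mu\nu}=\phi_{\mu\nu}(\xi^\mu)$. The **transition graph** has an edge $\mu\to\nu$ when $\Delta_{\mu\nu}>0$, that is, when $\nu$ would beat $\mu$ if both populations rested at $\xi^\mu$. A *sink* is a memory with no outgoing edge.

The network is **non-branching with margin** $\eta\in(0,\frac12]$ if every memory has at most one outgoing edge and, for all $\mu\ne\nu$,

$$
|\Delta_{\mu\nu}|\ge\eta,\qquad \|\xi^\mu-\xi^\nu\|^2\ge\eta,\qquad \|\zeta^\mu\|\le1/\eta,\qquad |b_\mu|\le1/\eta .
$$

The memories may be strongly correlated, and $P$ may be exponential in $N$.

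### 2.2 Energy and Volume Dynamics

The energy of [10], divided by $N$, is

$$
E=\tfrac12\|v\|^2-\tfrac1\beta\ln\sum_\mu e^{\beta h_\mu}.
$$

We measure the mixing of memories by $V=\sum_\mu p_\mu\|\xi^\mu-\bar\xi\|^2$. Along the flow,

$$
\dot E=-\epsilon\|\dot v\|^2-\sum_\mu p_\mu\langle\zeta^\mu,\dot s\rangle,\qquad
\operatorname{div}\dot x=\frac N\epsilon\,(\alpha V-1-\epsilon).\tag{2}
$$

The first identity limits how much the fast population can move. The second limits how much it can mix. Together they control

$$
Q=\sum_\mu p_\mu\|v-\xi^\mu\|^2=V+\|\bar\xi-v\|^2,
$$

which bounds the squared distance from $v$ to the nearest memory.

**Theorem 1.** *For any memories, slow weights and biases, any $\alpha,\epsilon>0$, and Lebesgue-almost every initial state,*

$$
\limsup_{t\to\infty}\frac1t\int_0^tQ\;\le\;\frac{1+\epsilon}{\alpha}+2\epsilon\max_\mu\|\zeta^\mu\|.
$$

The proof is in Appendix B. The bound does not involve $N$ or $P$.

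### 2.3 Global Characterization of the Attractors

Call a trajectory *locked* at time $t$ if, from then on, its winner follows the edges of the graph, stopping only at a sink.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let the network be non-branching with margin $\eta$, and suppose that*

$$
\chi:=(\epsilon+1/\alpha)^{1/2}\le\eta^K .
$$

*(a) Every sink $\mu$ has an asymptotically stable equilibrium within $\sqrt\chi$ of $(\xi^\mu,\xi^\mu)$.*

*(b) Every directed cycle has an orbitally asymptotically stable periodic orbit. In each period the winner goes once around the cycle, and $v$ passes within $\sqrt\chi$ of each of its memories.*

*(c) Lebesgue-almost every trajectory converges to one of these equilibria or periodic orbits.*

*(d) If the initial state is uniform in $\mathcal B_R$, with $R\ge1$, and $t\ge2+4\ln(2R)$, then the trajectory is locked at time $t$ with probability at least $1-e^{-Nt/\epsilon}$.*

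The proof has three steps. One unit of time with little mixing forces the state into a region where a single memory wins by a definite amount (Appendix D). By the volume identity, almost every trajectory has such a unit of time. From these regions the flow follows the graph, and each transition is a contraction (Appendices C and E).

For a prescribed graph, the conditions on $\Delta_{\mu\nu}$ are linear in the slow weights and biases. A finite list of linear inequalities therefore certifies the global dynamics.

Hebbian weights often satisfy them. Take any loop-free graph with out-degree at most one and in-degree at most $D\ge1$, and memories with overlaps $|\langle\xi^\mu,\xi^\nu\rangle|\le1/(8D+2)$. Set $\zeta^\nu=2\sum_{\mu\to\nu}\xi^\mu$ and $b_\nu=0$. Then $\Delta_{\mu\nu}$ is within $\frac12$ of $+1$ on edges and of $-1$ elsewhere, so the margin is $1/(2D)$. This covers several simultaneous sequences, sequences that end, and sequences that merge.

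Neither the lower bound on the gain nor the word "almost" can be removed, however large $N$ is (Appendix G.2).

### 2.4 Phases and Escape Times of EDEN

Let $d(\mu,\nu)$ be the Hamming distance between two memories. For EDEN, write $d_\mu=d(\mu-1,\mu)$ for the length of the step into $\mu$, and $d_*=\min_{\mu\ne\nu}d(\mu,\nu)$. Then

$$
\tfrac{rN}{2}\,\Delta_{\mu\nu}=d_\mu-d(\mu,\nu-1)-r\,d(\mu,\nu).\tag{3}
$$

For $\nu=\mu+1$ this equals $d_\mu-rd_{\mu+1}$. For every other $\nu\ne\mu$ it is at most $d_\mu-(1+r)d_*$. Theorem 2 thus gives the following.

**Corollary 3.** *Suppose that $d_\mu<(1+r)d_*$ and $d_\mu\ne rd_{\mu+1}$ for all $\mu$, and put $r_c=\min_\mu d_\mu/d_{\mu+1}$. For all sufficiently large $\alpha$ and $1/\epsilon$:*

- *If $r<r_c$, almost every trajectory of EDEN converges to a single limit cycle that replays the whole sequence.*
- *If $r>r_c$, almost every trajectory converges to an equilibrium near one of the memories with $rd_{\mu+1}>d_\mu$.*

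The boundary $r=1$ found in [10] is the case of equal steps. For memories with overlaps at most $\kappa<\min\{r/(2+r),\,|1-r|/(1+r)\}$, the hypotheses hold and the required $\alpha$ and $1/\epsilon$ depend only on $r$ and $\kappa$.

Uniqueness of the cycle also determines its timing (Appendix F).

**Corollary 4.** *For orthogonal memories, $r<1$, and $\chi$ sufficiently small in terms of $r$, every hidden neuron on the limit cycle wins for the same time $T$, and*

$$
\left|\frac{(1-e^{-T})^2}{1-e^{-PT}}-r\right|\le\sqrt\chi .
$$

As $P\to\infty$ and $\chi\to0$, this gives $T\to-\ln(1-\sqrt r)$, the escape time predicted in [10].

### 2.5 EDEN converges globally at exponential load

Global convergence persists until the first sink appears. Define

$$
L_c(r)=\sup_{y\ge0}\big\{(1-r)y-\ln\cosh y-\ln\cosh(ry)\big\},\qquad \bar L(r)=\frac{r^2}{8+4r^2}.
$$

**Corollary 5.** *Let $2/3\le r<1$. Then $0<L_c<\bar L$. Store $P=\lceil e^{LN}\rceil$ independent uniform memories in EDEN, where $0<L<\bar L$ and $L\ne L_c$. There is a constant $C(r,L)$ such that, with probability tending to one as $N\to\infty$, the following holds for all $\alpha,1/\epsilon\ge C(r,L)$.*

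- *If $L<L_c$, almost every trajectory converges to a single limit cycle that replays all $P$ memories.*
- *If $L>L_c$, there is a stable equilibrium, so an open set of initial states fails to replay.*

The proof is in Appendix G.1. This criterion is more demanding than the single-bit criterion of [10], so the two exponents measure different things.

Structured sequences can be much longer. List all $2^N$ binary patterns in cyclic Gray-code order, so that $d_\mu=d_*=1$, and fix $r<1$. By (3), the margin is at least $\min\{\frac12,r,2(1-r)/N\}$. Hence, with gain and timescale ratio polynomial in $N$, unmodified EDEN has a limit cycle through every binary pattern, and this cycle attracts almost every state.

## 3 Biological Relevance

The hidden neurons of EDEN have been compared with time cells, and its slow neurons with ramping cells [10, 23]. For separated memories, $V\ge\frac\eta2(1-\sum_\mu p_\mu^2)$. Theorem 1 therefore shows that, at high gain and slow modulation, hidden neurons are active mostly one at a time, whatever the bounded slow weights are. In the regime of Theorem 2, ordered replay also needs no cue, since it emerges from random activity within a few slow time constants. Corollary 3 predicts where recall stalls: at an item that is reached by a short step and left by a long one. These are statements about the model, and we have not tested them against recordings.

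## 4 Discussion

The static energy paradigm replaces a question about a flow with a question about the minima of a function. Theorem 2 gives a counterpart for sequences. Within its hypotheses, the long-term behavior of almost every trajectory in $2N$ dimensions is read from a graph on the memories. Energy and volume play complementary roles in this reduction, and both come from the same symmetric softmax interaction.

**Limitations.**

1. We have not optimized $K$. The theorem does not certify the particular parameters simulated in [10].
2. Non-branching is a sufficient condition. A branching network may still replay correctly, and we do not classify its attractors.
3. Theorem 2 assumes distinct binary memories, fixed synapses and no noise.
4. As in [10], there is one hidden neuron per memory, so the load is exponential only in the number of feature neurons.

## A Methods

Appendices C–F assume the hypotheses of Theorem 2. The letters $C$ and $1/c$, and the constants in $O(\cdot)$, denote positive quantities bounded by fixed powers of $1/\eta$. They do not depend on $N,P,\alpha$ or $\epsilon$. Since $\eta\le\frac12$, this convention absorbs absolute constants.

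We choose $K$ last. Thus every $O(\chi)$ term that occurs is smaller than $\sqrt\chi$ and than every $c$ that occurs. We use $\epsilon\le\chi^2$, $1/\beta\le\chi^2$ and $P\le2^N$ freely. Primes denote derivatives. Each $\phi_{\mu\nu}$ is affine and $(2/\eta)$-Lipschitz.

Set

$$
\tau=10^{-4}\eta^3,\qquad \theta=\tfrac14\eta(1-e^{-\tau}),\qquad
\Omega_\mu=\{s:\|s\|<3,\ \phi_{\mu\lambda}(s)<-\theta\ \text{ for all }\lambda\ne\mu\}.
$$

Let $\Omega_\mu^a$ be the compact convex set of points whose open $a$-ball lies in $\Omega_\mu$.

## B Energy and Volume Dynamics

The gradient of $E$ in $v$ is $v-\bar\xi=-\epsilon\dot v$, and its gradient in $s$ is $-\sum_\mu p_\mu\zeta^\mu$. Also

$$
\sum_i\frac{\partial\bar\xi_i}{\partial v_i}=\alpha\sum_{i,\mu}p_\mu(\xi_i^\mu-\bar\xi_i)^2=\alpha NV.
$$

This proves (2).

The time-$t$ flow maps $\mathcal B_R$ injectively into itself, so its Jacobian determinant has mean at most one over $\mathcal B_R$. By Liouville's formula, that determinant is $\exp\int_0^t\operatorname{div}\dot x$. For a uniform initial state in $\mathcal B_R$, Markov's inequality gives

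$$
\Pr\Big[\int_0^tV\ge mt\Big]\le\exp\Big(-\frac N\epsilon(\alpha m-1-\epsilon)\,t\Big).\tag{4}
$$

**Proof of Theorem 1.** Apply (4) at integer times, with $m>(1+\epsilon)/\alpha$. Since $V\le1$, the Borel–Cantelli lemma shows that the upper time average of $V$ is at most $(1+\epsilon)/\alpha$ almost everywhere in each $\mathcal B_R$.

On every trajectory, $E$ is bounded and $\limsup\|\dot s\|\le2$. By (2), the upper time average of $\|\bar\xi-v\|^2=\epsilon^2\|\dot v\|^2$ is at most $2\epsilon\max_\mu\|\zeta^\mu\|$. Add the two bounds. ∎

## C Slow Population Dynamics

Fix an edge $\mu\to\nu$. Write $\Delta=\Delta_{\mu\nu}$, $n=\xi^\nu-\xi^\mu$ and $f=\zeta^\nu-\zeta^\mu$. If $v$ stayed at $\xi^\mu$, a slow state $s\in\Omega_\mu$ would relax along a straight line. It would reach $\phi_{\mu\nu}=0$ at time $-\ln q(s)$, at the point

$$
\pi(s)=\xi^\mu+q(s)(s-\xi^\mu),\qquad q(s)=\frac{\Delta}{\Delta-\phi_{\mu\nu}(s)}\in[c,1-c].
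$$

Its derivative is

$$
\pi'(s)y=qy+\frac{q\langle f,y\rangle}{\Delta}\,(\pi(s)-\xi^\mu).\tag{5}
$$

For $s\in\Omega_\mu$, define the Hilbert norm of a vector $y$ by $[y]_s=1/t_++1/t_-$, where $(-t_-,t_+)=\{t:s+ty\in\Omega_\mu\}$. It is a norm because it is the sum of the Minkowski functionals of $\Omega_\mu-s$ at $y$ and at $-y$. At $\pi(s)$ we use the norm of $\Omega_\nu$.

**Lemma 1.** *There is $a\ge c$, depending only on $\eta$, such that:*

*(i) if $\|s\|\le2$ and $\phi_{\mu\lambda}(s)\le-2\theta$ for all $\lambda\ne\mu$, then $s\in\Omega^a_\mu$;*

*(ii) for every edge, $\pi(\Omega_\mu)\subset\Omega_\nu^{2a}$ and $[\pi'(s)y]_{\pi(s)}\le[y]_s/(1+a/3)$.*

*Proof.* Part (i) holds whenever $a\le\theta\eta/2$.

For (ii), direct substitution gives

$$
\phi_{\nu\lambda}=\phi_{\mu\lambda}-\phi_{\mu\nu}-\langle\xi^\nu-\xi^\lambda,\xi^\nu-\xi^\mu\rangle.
$$

The inner product is nonnegative, because in coordinate $i$ each factor is either $0$ or $2\xi_i^\nu$. For $\lambda\ne\mu,\nu$, non-branching gives $\Delta_{\mu\lambda}\le-\eta$. Hence

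$$
\phi_{\nu\lambda}(\pi(s))\le\phi_{\mu\lambda}(\pi(s))=q\phi_{\mu\lambda}(s)+(1-q)\Delta_{\mu\lambda}\le-\theta-c.\tag{6}
$$

Also $\phi_{\nu\mu}(\pi(s))=-\|n\|^2\le-\eta$ and $\|\pi(s)\|\le3-2(1-q)$. This proves the inclusion for some $a\ge c$.

With $m=q\langle f,y\rangle/\Delta$, we have

$$
\pi(s+ty)=\pi(s)+\frac{t}{1-mt}\,\pi'(s)y .
$$

The image of the chord $(-t_-,t_+)$ therefore has parameters between $-t_-/(1+mt_-)$ and $t_+/(1-mt_+)$. The reciprocals of these two lengths still sum to $1/t_++1/t_-$. Each half of the image has norm length at most $6$, and it can be prolonged by $2a$ inside $\Omega_\nu$. This gives the factor $1+a/3$. ∎

For $s\in\Omega_\mu^a$ and $\|\tilde s-s\|\le t<a$, we also have

$$
\tfrac16\|y\|\le[y]_s\le\tfrac2a\|y\|,\qquad [y]_{\tilde s}\le\frac{[y]_s}{1-t/a}.\tag{7}
$$

For the last bound, write $\tilde s=(1-t/a)s+(t/a)\hat s$ with $\hat s$ in the closure of $\Omega_\mu$, and use convexity.

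The trapping regions are the compact convex sets

$$
\mathcal D_\mu=\{v:\|v-\xi^\mu\|\le\theta/8\}\times\Omega_\mu^a\subset\mathcal B_3 .
$$

## D Capture by a Memory

**Lemma 2.** *There is $\delta\ge c$, depending only on $\eta$, with the following property. If a trajectory lies in $\mathcal B_2$ on a time interval $I$ of length one, and $\int_IV\le\delta^3/2$, then it enters some $\mathcal D_\mu$ during $I$.*

*Proof.* We take $\delta$ to be a sufficiently high power of $\eta$. No constant in this proof depends on it.

*Good times.* On $\mathcal B_2$ we have $|E|\le6/\eta$ and $\dot E\le-\epsilon\|\dot v\|^2+4/\eta$. Therefore

$$
\int_I\epsilon\|\dot v\|^2\le16/\eta .\tag{8}
$$

It follows that $\int_IQ\le\delta^3/2+16\epsilon/\eta<\delta^3$. Call a time *good* if $Q\le\delta^2$. The remaining times have measure less than $\delta$.

At a good time, exactly one memory $\mu$ satisfies $\|v-\xi^\mu\|\le\delta$. Call it the *label* of that time. The other memories are at distance at least $\sqrt\eta/2$ from $v$, so $1-p_\mu\le4\delta^2/\eta<\frac12$. Thus $\mu$ is the winner, and

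$$
\phi_{\mu\lambda}(s)\le2\delta\quad\text{for all }\lambda.\tag{9}
$$

*Each change of label dissipates energy.* A *jump* is an open interval of bad times whose endpoints are good and have different labels. Its length is less than $\delta$. Let $\mu$ be the label at its start. We use the identity

$$
E=\tfrac12\|v-\xi^\mu\|^2+\tfrac1\beta\ln p_\mu-\ell_\mu(s)-\tfrac12 .
$$

During the jump, $E$ rises by at most $C\delta$, and $\ell_\mu(s)$ changes by at most $C\delta$. Hence

$$
\tfrac12\|v-\xi^\mu\|^2+\tfrac1\beta\ln p_\mu\le C\delta.
$$

In the shell $\eta/16\le\|v-\xi^\mu\|\le\eta/8$, this forces $p_\mu\le\frac12$. There,

$$
\|\bar\xi-\xi^\mu\|\ge\langle\xi^\mu,\xi^\mu-\bar\xi\rangle=\tfrac12\sum_\lambda p_\lambda\|\xi^\lambda-\xi^\mu\|^2\ge\eta/4,
$$

so $\epsilon\|\dot v\|\ge\eta/8$. The trajectory must cross the shell to reach another label. Each jump therefore contributes at least $\eta^2/128$ to (8), and there are at most $2048/\eta^3$ jumps.

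*One label persists.* Removing the jumps leaves at most $2049/\eta^3$ intervals. Within each, all good times have the same label. Indeed, the good times with different labels form disjoint compact sets, and a closest pair with different labels would bound another jump.

One of these intervals contains good times of measure at least $3\tau$. Choose good times $t_1<t_2<t_3$ in it, spaced by at least $\tau$, and let $\mu$ be their label. Then $\int_{t_1}^{t_3}\|v-\xi^\mu\|\le4\delta$. Solving $\dot s=v-s$ gives, for $t\in\{t_1,t_3\}$,

$$
s(t_2)-\xi^\mu=e^{t-t_2}(s(t)-\xi^\mu)+O(\delta).
$$

With (9), this yields

$$
\phi_{\mu\lambda}(s(t_2))\le(1-e^{t-t_2})\Delta_{\mu\lambda}+O(\delta).
$$

Use $t=t_1$ if $\Delta_{\mu\lambda}\le-\eta$, and $t=t_3$ if $\Delta_{\mu\lambda}\ge\eta$. In both cases the right side is at most $-4\theta+O(\delta)\le-2\theta$. Lemma 1(i) and $\delta\le\theta/8$ now give $x(t_2)\in\mathcal D_\mu$. ∎

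## E Memory Transitions

Let $u=(u_v,u_s)$ solve the variational equation

$$
\epsilon\dot u_v=-u_v+\bar\xi'u,\qquad \dot u_s=u_v-u_s.
$$

The velocity $\dot x$ is one such solution.

Suppose that, on a time interval starting at $0$, the trajectory lies in $\mathcal B_3$, with $\bar\xi=\xi+O(\chi)$ for a fixed memory $\xi$ and with $\bar\xi'=O(\chi)$. Then $|u|$ is nonincreasing. Variation of constants gives, uniformly in $t$,

$$
\begin{aligned}
v&=\xi+e^{-t/\epsilon}(v_0-\xi)+O(\chi), & s&=\xi+e^{-t}(s_0-\xi)+O(\chi),\\
u_v&=e^{-t/\epsilon}u_v(0)+O(\chi)|u(0)|, & u_s&=e^{-t}u_s(0)+O(\chi)|u(0)|.
\end{aligned}\tag{10}
$$

### E.1 Following an edge

**Lemma 3.** *Let $\mu\to\nu$. For $x_0=(v_0,s_0)\in\mathcal D_\mu$, there is a time $T(x_0)=-\ln q(s_0)+O(\chi)$, smooth in $x_0$, such that $\Pi(x_0)=x(T(x_0))$ satisfies*

$$
\Pi(x_0)=(\xi^\nu,\pi(s_0))+O(\chi),\qquad \Pi'(x_0)u=(0,\pi'(s_0)u_s)+O(\chi)|u|.
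$$

*During this time the winner changes exactly once, from $\mu$ to $\nu$.*

*Proof.* Put $g=h_\nu-h_\mu=\langle n,v-\xi^\mu\rangle+\phi_{\mu\nu}(s)$. Its linear part is $g[u]=\langle n,u_v\rangle+\langle f,u_s\rangle$.

Let $U\subset\mathcal B_3$ be the set where every other field is at least $\theta/2$ below $\max(h_\mu,h_\nu)$. There the other neurons have total activity at most $2^Ne^{-\beta\theta/2}$. With $\sigma$ the logistic function, we have on $U$

$$
\bar\xi=\xi^\mu+\sigma(\beta g)\,n+w(x),\qquad \|w\|+\|w'\|\le C\beta\,2^Ne^{-\beta\theta/2}=O(\chi^2).\tag{11}
$$

The last step uses $\alpha\theta\ge4$.

Put $k=\beta\sigma'(\beta g)$, and choose $\gamma>0$ so that $k=\chi$ at $g=\pm\gamma$. Then $\gamma\le\beta^{-1}\ln(\beta/\chi)\le2\chi$ and $\sigma(-\beta\gamma)\le2\chi/\beta$. Thus (10) applies in $U$, with $\xi=\xi^\mu$ where $g\le-\gamma$ and with $\xi=\xi^\nu$ where $g\ge\gamma$. We follow the trajectory through three phases, with a variation satisfying $|u(0)|\le1$.

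*Phase 1: dwelling.* While $x\in U$ and $g\le-\gamma$, (10) gives

$$
h_\lambda-h_\mu=e^{-t}\phi_{\mu\lambda}(s_0)+(1-e^{-t})\Delta_{\mu\lambda}+e^{-t/\epsilon}\langle\xi^\lambda-\xi^\mu,v_0-\xi^\mu\rangle+O(\chi).\tag{12}
$$

The third term is at most $\theta/4$ in size. For $\lambda\ne\mu,\nu$, the right side stays below $-\theta/2$, so the trajectory remains in $U$.

For $\lambda=\nu$, the right side stays below $-\theta/2$ for a time at least $c$, after which the third term is $O(\chi)$. The sum of the first two terms is increasing and crosses zero at time $-\ln q(s_0)$, with slope $\Delta\ge\eta$. Hence $g$ first reaches $-\gamma$ at a time $T_1=-\ln q(s_0)+O(\chi)$, and

$$
x(T_1)=(\xi^\mu,\pi(s_0))+O(\chi),\qquad u(T_1)=(0,q\,u_s(0))+O(\chi).
$$

The variational equation for $\dot x$ gives $\epsilon\frac{d}{dt}\|\dot v\|\le-\frac12\|\dot v\|+O(\chi)$. Since $\|\dot v(0)\|\le4/\epsilon$ and $T_1\ge c$, we obtain

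$$
\dot x(T_1)=(0,\xi^\mu-\pi(s_0))+O(\chi),\qquad \dot g(T_1)=\Delta+O(\chi).\tag{13}
$$

*Phase 2: switching.* In the layer $|g|\le\gamma$ we have $k\ge\chi$, and $k$ may be as large as $\beta/4$. By (11), every solution of the variational equation satisfies, in $U$,

$$
\begin{aligned}
\epsilon\dot u_v&=-u_v+k\,g[u]\,n+O(\chi^2)|u|,\\
\epsilon\tfrac{d}{dt}g[u]&=(k\|n\|^2-1)\,g[u]+\langle f,u_s\rangle+O(\chi^2)|u|.
\end{aligned}\tag{14}
$$

The error terms do not involve $k$.

Let $X=\dot g$, and let $Y$ be the norm of the component of $\dot v$ orthogonal to $n$. We claim that, throughout the layer,

$$
x\in U,\qquad X>\eta/4,\qquad Y<X.
$$

These hold at $T_1$ by (13). As long as they hold, $\|\dot s\|\le6$ and $\langle n,\dot v\rangle=X-\langle f,\dot s\rangle$ imply $|\dot x|\le CX$. Since $g$ changes by at most $2\gamma$, both the elapsed time and the path length are $O(\chi)$. In particular $x=(\xi^\mu,\pi(s_0))+O(\chi)$. By (6) the trajectory cannot leave $U$, and

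$$
\langle f,\dot s\rangle=\Delta+O(\chi)\ge\eta/2.
$$

Now apply (14) to $\dot x$. At a first time when $X=\eta/4$, we would have $\epsilon\dot X\ge\eta/4-O(\chi^2)>0$. At a first time when $Y=X$, we would have

$$
\epsilon(\dot X-\dot Y)\ge\big(\chi\eta-O(\chi^2)\big)X+\eta/2>0.
$$

Both are impossible, which proves the claim. So $g$ crosses $\gamma$ transversally at a time $T_2=T_1+O(\chi)$, and $T_2$ is smooth in $x_0$.

To differentiate this passage, put

$$
\omega=g[u]/X,\qquad z=u-\omega\dot x.
$$

Then $g[z]=0$, and $z(T_2)$ is the derivative of $x_0\mapsto x(T_2(x_0))$ in the direction $u(0)$. By (5) and (13),

$$
z(T_1)=(0,\pi'(s_0)u_s(0))+O(\chi).\tag{15}
$$

Let $\psi=\langle f,z_s\rangle$ and $M=1+\max_{[T_1,T_2]}|z|$. The vector $z$ solves the variational equation with the extra term $-\dot\omega\dot x$. Because $g[z]=0$, all terms containing $k$ vanish, and (14) gives

$$
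\epsilon X\dot\omega=\psi+O(\chi^2)M,\qquad
\epsilon\dot z_v=-z_v-\epsilon\dot\omega\dot v+O(\chi^2)M,\qquad
\dot z_s=-\dot\omega\dot s+O(M).\tag{16}
$$

Initially $\psi=-\langle n,z_v\rangle=O(\chi)$. Whenever $|\psi|$ exceeds the error term in the first equation, $\dot\omega$ has the sign of $\psi$. Since $\langle f,\dot s\rangle>0$, the third equation then shows that $|\psi|$ grows at rate at most $CM$. The layer lasts a time $O(\chi)$, so $\psi=O(\chi)M$ throughout.

As $\|\dot v\|\le CX$, it follows that $\epsilon\dot\omega\dot v=O(\chi)M$. The second equation gives $z_v=O(\chi)M$.

Finally, let $W=\max_{[T_1,T_2]}|\omega-\omega(T_1)|$. The total variation of $\dot s=v-s$ in the layer is $O(\chi)$. Integrating the third equation by parts gives

$$
z_s(t)-z_s(T_1)=-\big(\omega(t)-\omega(T_1)\big)\dot s(t)+O(\chi)(M+W).
$$

Pairing with $f$ yields $W=O(\chi)(M+W)$, so $W=O(\chi)M$. Hence $z(t)-z(T_1)=O(\chi)M$. This implies $M=O(1)$, and (15) holds at $T_2$ as well.

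*Phase 3: landing.* Run the flow for a further time $\sqrt\epsilon$, and set $T=T_2+\sqrt\epsilon$. While $x\in U$ and $g\ge\gamma$, (10) shows that $s=\pi(s_0)+O(\chi)$ and that $v$ is within $O(\chi)$ of the segment from $\xi^\mu$ to $\xi^\nu$.

For $\lambda\ne\mu,\nu$ and $s=\pi(s_0)$, the affine function $h_\lambda-h_\nu$ is at most $-\theta$ at both ends of this segment, by (6). So the trajectory stays in $U$.

If $g=\gamma$, then $\langle n,v-\xi^\mu\rangle=g-\phi_{\mu\nu}(s)=O(\chi)$, and therefore $\epsilon\dot g=\|n\|^2+O(\chi)>0$. So the trajectory cannot return to the layer.

Applying (10) to the state $x(T_2)$ and the variation $z(T_2)$ gives both formulas of the lemma. The winner changes only when $g$ crosses zero in Phase 2. ∎

### E.2 Resting at a sink

Let $\mu$ be a sink. Wherever all other fields are at least $\theta/2$ below $h_\mu$, the estimate in (11) gives $\bar\xi=\xi^\mu+O(\chi^2)$ and $\bar\xi'=O(\chi^2)$.

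This region contains a ball of radius $c$ about $(\xi^\mu,\xi^\mu)$, and the ball is forward invariant. Inside it, the norm $\max(2\|u_v\|,\|u_s\|)$ of any variation decays at rate at least $\frac12$. The ball therefore contains a unique equilibrium, which attracts it exponentially. By (10), this equilibrium is within $O(\chi)$ of the center. So far we have used only the bounds on the weights, $P\le2^N$, and $\Delta_{\mu\lambda}\le-\eta$ for this particular $\mu$.

For a trajectory starting in $\mathcal D_\mu$, formula (12) keeps every other field more than $\theta/2$ below $h_\mu$ for all time. By (10), the trajectory enters the ball.

### E.3 Proof of Theorem 2

Part (a) was proved in E.2.

For each edge $\mu\to\nu$, Lemmas 1 and 3 show that $\Pi$ maps $\mathcal D_\mu$ into the interior of $\mathcal D_\nu$. Measure the lengths of curves in these sets with the norm $\|u_v\|+[u_s]_s$. By (7), the resulting metric is equivalent to the usual one, and hence complete. By (7) and Lemmas 1 and 3, $\Pi$ multiplies lengths by at most

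$$
(1+a/3)^{-1}+O(\chi)\le1-c.
$$

The composition of these maps around a directed cycle is thus a contraction. Its unique fixed point $x_\mu$ lies in the interior of $\mathcal D_\mu$ and belongs to a periodic orbit. Return times are bounded, so this orbit attracts every trajectory from $\mathcal D_\mu$ and is orbitally asymptotically stable. Lemma 3 gives the order of the winners and the accuracy of recall. This proves (b).

Every path in the graph ends at a sink or enters a cycle. Therefore a trajectory that enters any $\mathcal D_\mu$ is locked and converges to one of the orbits in (a) or (b).

It remains to bound the set of trajectories that do not enter. Starting in $\mathcal B_R$, equation (1) gives

$$
|x(t)|\le1+(R-1)(1+t)e^{-t}.
$$

The trajectory is thus in $\mathcal B_2$ after time $t_R=2\ln(2R)$. Suppose it has entered no $\mathcal D_\mu$ by a time $t\ge2t_R+2$. The interval $[t_R,t]$ contains at least $t/2$ unit intervals with disjoint interiors. Applying Lemma 2 to each gives $\int_0^tV\ge\delta^3t/4$.

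Since $\alpha\ge12/\delta^3$ and $\epsilon\le1$, inequality (4) bounds the probability of this event by $e^{-Nt/\epsilon}$. This proves (d). Letting $t\to\infty$, and then taking a union over integer $R$, proves (c). ∎

## F Escape Time

For orthogonal memories and $r<1$, (3) shows that the graph is the stored cycle, with a margin depending only on $r$. Choose an orthogonal map $S$ of $\mathbb R^N$ with $S\xi^\mu=\xi^{\mu+1}$. Acting on both populations, it commutes with the flow and sends $\mathcal D_\mu$ to $\mathcal D_{\mu+1}$.

By uniqueness, the fixed points $x_\mu=(v_\mu,s_\mu)$ of E.3 satisfy $x_{\mu+1}=\Pi(x_\mu)=Sx_\mu$. All neurons therefore win for the same time $T$, and $e^{-T}=q+O(\chi)$ with $q=q(s_\mu)$.

Put $m_j=\langle\xi^{\mu-j},s_{\mu+1}\rangle$, with $j$ taken modulo $P$. Lemma 3 and the symmetry give

$$
m_j=q\,m_{j-1}+(1-q)\mathbf 1_{j=0}+O(\chi).
$$

Since $q\le1-c$, it follows that

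$$
m_j=\frac{(1-q)q^j}{1-q^P}+O(\chi),\qquad 0\le j<P.
$$

Finally, $\phi_{\mu,\mu+1}(s_{\mu+1})=-1+(m_0-m_1)/r$, and this is $O(\chi)$ by Lemma 3. Thus $(1-q)^2/(1-q^P)=r+O(\chi)$, which proves Corollary 4. ∎

## G Capacity

### G.1 Random memories

Clearly $L_c>0$. Put $m=(1-r)/(1+r)\le\frac15$. Writing $(1-r)y=my+m\,ry$ gives

$$
L_c\le2\sup_y(my-\ln\cosh y)=(1+m)\ln(1+m)+(1-m)\ln(1-m)<0.041<\tfrac1{22}\le\bar L .
$$

Let $G_{\mu\nu}=\langle\xi^\mu,\xi^\nu\rangle$. For fixed $\mu$, its overlaps with different memories are independent means of $N$ random signs. Hoeffding's inequality gives $\Pr[G_{\mu\nu}\ge\frac34]\le e^{-9N/32}$. Since $2L<\frac16$, all squared distances are at least $\frac12$ with probability tending to one.

For $\nu\ne\mu,\mu+1$,

$$
r\Delta_{\mu\nu}=-r+rG_{\mu\nu}+G_{\mu,\nu-1}-G_{\mu,\mu-1}.
$$

The squared coefficients of the independent overlaps sum to at most $2+r^2$, including when $\nu=\mu-1$. For $0<t<r$, Hoeffding's inequality gives

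$$
\Pr[r\Delta_{\mu\nu}\ge-t]\le\exp\Big(-\frac{N(r-t)^2}{2(2+r^2)}\Big).
$$

Because $L<\bar L$, a union bound over $P^2$ pairs shows that, for some fixed $t>0$, all these quantities are below $-t$ with probability tending to one.

For the remaining pairs,

$$
r\Delta_{\mu,\mu+1}=1-r-Z_\mu,\qquad Z_\mu=G_{\mu,\mu-1}-rG_{\mu,\mu+1}.
$$

Here $Z_\mu$ is a mean of $N$ independent centered variables with log moment generating function $\ln\cosh y+\ln\cosh(ry)$. Let $\Lambda$ be its Legendre transform. It is continuous on $(-1-r,1+r)$, and $\Lambda(1-r)=L_c$. Cramér's theorem [24, Theorem 2.2.3] gives

$$
\Pr[Z_\mu\ge z]=e^{-N\Lambda(z)+o(N)}\qquad(0<z<1+r).
$$

If $L<L_c$, choose $t\in(0,1-r)$ with $\Lambda(1-r-t)>L$. A union bound gives $r\Delta_{\mu,\mu+1}\ge t$ for every $\mu$, with probability tending to one. The graph is then the stored cycle, with a margin depending only on $r$ and $L$, and Theorem 2 applies.

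If $L>L_c$, choose a small $t>0$ with $\Lambda(1-r+t)<L$. The variables $Z_\mu$ belonging to $\lfloor P/3\rfloor$ disjoint triples of memories are independent. With probability tending to one, at least one of them gives $r\Delta_{\mu,\mu+1}\le-t$. That memory is a sink with a fixed margin, and the local argument in E.2 provides a stable equilibrium. This proves Corollary 5. ∎

### G.2 Necessity of a gain threshold

Let $N\ge2$ be a power of two. Store in EDEN the rows of a Hadamard matrix followed by their negatives in the same order, and take $r=\frac12$. Then $\Delta_{\mu,\mu+1}=1$, and $\Delta_{\mu\nu}\le-1$ for all other $\nu\ne\mu$. The graph is a single cycle, with margin $\frac12$.

The origin is an equilibrium at every gain, so convergence to the cycle cannot hold from every state. At the origin,

$$
\bar\xi'u=\alpha(u_v+2Su_s),
$$

where $S$ is the orthogonal map sending each memory to the next. If $\alpha<\frac13$, choose $1<m<1/(3\alpha)$. The norm $\max(m\|u_v\|,\|u_s\|)$ then decays exponentially under the linearized flow. The origin is therefore a spurious attractor, for every such $N$ and every timescale ratio. ∎
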